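# STAIN: The Exact Price of Laundering a Distortion-Free Agent Watermark

Claude

*Autonomous unpublished manuscript*

## Abstract

A reseller that holds an agent's logs can do more than prune and rewrite them. It can train a substitute on them and discard the originals. We determine when attribution survives such an adversary. Suppose the reseller is uncertain about $d$ last-layer parameters of the agent and must deliver behavior within divergence $D$ of it. About $d/(2D)$ logged decisions suffice to learn such a substitute. When the agent is a small, high-dimensional fine-tune of a public base policy, we prove that learning one that also evades the best distortion-free watermark, at false positive rate $\alpha$, takes a service quota of

$$
(1+o(1))\,\frac{d}{2D\,(1-\alpha^{2/d})}\;\approx\;\frac{d^2}{4D\ln(1/\alpha)}
$$

decisions. Below this threshold our watermark, STAIN, survives every keyless attack, including computationally unbounded retraining. It runs online and leaves the joint law of the whole deployment exactly unchanged. Its verifier needs neither the secret parameters nor the original logs. Above the threshold, one explicit attack defeats every distortion-free watermark, even if the verifier has both. A variant with a linear-time test loses only a constant factor.

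## 1 Introduction

Agents are often sold through intermediaries who store everything the agent does. Gao et al. (2026) formulated the resulting attribution problem: the party that wants to hide an agent's origin also controls the evidence. Their watermark, TRACE, answers two attacks, deletion and rewriting, with one channel for each. They show that erasing both channels by obliviously chosen edits corrupts a constant fraction of the log.

The principle behind that result is that a reseller should be unable to remove the mark without damaging what it sells. An edit budget captures only part of it. A reseller can fit its own policy to the logs and serve that policy, changing every record while hardly changing the service. Gao et al. note that output from another model falls outside their guarantees, and propose studying removal as an optimization that also accounts for utility. We solve this problem when utility means fidelity to the provider's agent.

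At first it seems to have no positive solution. A biased watermark gives a student a pattern to imitate. A watermark that is distortion-free over the whole deployment produces training data with exactly the unwatermarked law, so there appears to be nothing to inherit.

But every finite log has sampling error. A learner cannot separate that error from the parameters it is trying to learn, so it must copy some of both. Distortion-freeness fixes the distribution of the error and leaves the key free to choose its value.

**Our approach.** STAIN uses the key to choose a Gaussian vector. It then samples each decision with exactly the agent's probabilities while steering the accumulated sampling error toward that vector. A change-of-variables argument shows that every accurate substitute is correlated with the vector. The verifier cannot measure this correlation directly, since it does not know the agent's true mean behavior. We remove that obstacle by running an exponential race over mean behaviors and treating the agent as interference known to the embedder.

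**Contributions.**

- We give an online sampler that couples a deployment's sampling error to a keyed vector and is exactly distortion-free in every adaptive environment (Theorem 5.1).
- We prove that the mark survives every sufficiently accurate use of the logs, with no restriction on the algorithm (Theorem 5.3).
- We prove a matching converse for all distortion-free watermarks, which determines the price of laundering including its leading constant (Theorem 5.4). For $\ln(1/\alpha)\ll d$, it exceeds the $d/(2D)$ decisions that suffice for learning by a factor of about $d/(2\ln(1/\alpha))$.

## 2 Related Work

**Watermarking text and agent behavior.** Distortion-free sampling goes back to Aaronson (2023) and Kuditipudi et al. (2024), and undetectability across queries to Christ, Gunn and Zamir (2024). AgentMark (Huang et al., 2026) and TRACE apply distribution-preserving sampling to agent decisions. The robustness guarantees in this line concern specified kinds of edits. Li et al. (2026) obtain attribution rates for known edit channels and leave unknown ones open. Zhang et al. (2024) remove any watermark using quality and perturbation oracles. Our reseller has no such oracles and must learn the agent from its outputs.

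**Watermarks that survive training.** Sander et al. (2024) and Gu et al. (2024) show empirically that students can inherit watermarks. Xu et al. (2026) strengthen the effect by perturbing logits. Liu et al. (2026) report a trade-off between keeping a mark hidden and having it survive behavior cloning.

The closest theorem is due to Christ, Gunn, Malkin and Raykova (2024). They add Gaussian noise to last-layer biases and prove that an adversary with a Gaussian posterior must add much more noise to remove it. We take from them the idea of basing unremovability on the adversary's uncertainty. Their scheme changes the model, and its weight detector uses the original weights. To our knowledge, no earlier watermark combines exact distortion-freeness with a guarantee against arbitrary learners, and no sharp threshold was known.

**Fingerprinting.** The correlation between an accurate estimate and its sample underlies tracing attacks (Dwork et al., 2015) and the score attack (Cai, Wang and Zhang, 2023). Quadratic costs for hiding a whole sample also arise in work on replicability and perfect generalization (Bun et al., 2023). Lemma A.3 is a high-probability fingerprinting inequality with a sharp leading term. Tracing attacks use the sample and information about the population. STAIN matches the best possible test of that kind with a key drawn independently of both.

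**Coding and stochastic tools.** Cancelling interference known only to an encoder is dirty-paper coding (Costa, 1983), used for Gaussian watermarking games by Cohen and Lapidoth (2002). Our race is an instance of Poisson matching (Li and Anantharam, 2021), and our fast test is related to the sinusoidal detectors of Furon (2007). The sampler combines Skorokhod embedding with the bridge used by an inconspicuous insider in the Kyle–Back model (Back, 1992).

## 3 Problem Formulation and Threat Model

### 3.1 Agents and Logs

A history $h$, from a countable set, contains everything the agent sees before a decision, including a finite set of candidate actions. A policy gives a distribution on the candidates at each history.

**Definition 3.1 (Agent).** Fix a positive base policy $\pi_0$ and features $f(h,b)\in\mathbb R^d$. The agent with parameter $\theta\in\mathbb R^d$ is

$$
\pi_\theta(b\mid h)=\pi_0(b\mid h)\exp\bigl(\langle\theta,f(h,b)\rangle-\psi_h(\theta)\bigr),
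$$

where $\psi_h$ normalizes.

Both $\pi_0$ and $f$ may depend on the history arbitrarily. In particular, the definition covers any softmax network with $d$ secret last-layer weights.

Fix an audit distribution $\nu$ on histories. We center the features under each $\pi_0(\cdot\mid h)$, write $C(h)=\mathbb E_{b\sim\pi_0(\cdot\mid h)}ff^\top$, and choose coordinates so that $\mathbb E_\nu C(h)=I$. We assume $|f(h,b)|^2\le Ld$ for all $h,b$. For $\eta>0$, put

$$
\Theta=\{\theta:\ |\langle\theta,f(h,b)\rangle|\le\eta\text{ for all }h,b\},\qquad \kappa=e^{2\eta}.
$$

The set $\Theta$ is compact and convex. On it, $\kappa^{-1}\le\pi_\theta/\pi_0\le\kappa$. Since $\nabla^2\psi_h$ is the covariance of $f$, and a variance is a minimum of second moments,

$$
\kappa^{-1}C(h)\preceq\nabla^2\psi_h(\theta)\preceq\kappa\, C(h)\qquad(\theta\in\Theta). \tag{1}
$$

**Definition 3.2 (Profile and loss).** The profile and loss of a policy $\mu$ are

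$$
m(\mu)=\mathbb E_{h\sim\nu,\,b\sim\mu(\cdot\mid h)}f(h,b),\qquad
\mathcal L(\mu,\theta)=\tfrac12\,\mathbb E_{h\sim\nu}\,\chi^2\bigl(\mu(\cdot\mid h)\,\|\,\pi_\theta(\cdot\mid h)\bigr).
$$

The loss agrees with KL divergence to second order (see Remark 5.5). We write $m(\theta)=m(\pi_\theta)=\nabla\Psi(\theta)$, where $\Psi=\mathbb E_\nu\psi_h$. For a unit vector $u$ and $\theta\in\Theta$, Cauchy–Schwarz gives

$$
\langle u,m(\mu)-m(\theta)\rangle^2\le2\mathcal L(\mu,\theta)\cdot\mathbb E_{\nu,\pi_\theta}\langle u,f\rangle^2 .
$$

Hence

$$
|m(\mu)-m(\theta)|^2\le2\kappa\,\mathcal L(\mu,\theta). \tag{2}
$$

### 3.2 Threat Model

**Provider.** The provider holds $\theta$ and an independent secret key. It answers histories $h_1,h_2,\dots$ online with actions $b_1,b_2,\dots$, and may keep state. A deployment has *quota* $N$ if it contains at most $N$ decisions and

$$
\sum_t C(h_t)\preceq N I. \tag{3}
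$$

Condition (3) is a public rate limit that the provider can enforce. It stops a customer from concentrating the allowance on a few feature directions. In our regime, $(1-o(1))N$ independent histories from $\nu$ satisfy it with probability tending to one (Lemma A.2).

**Reseller.** The reseller knows $\pi_0$, $f$, $\nu$ and the scheme. It does not know the key, and its uncertainty about the agent is $\theta\sim\mathcal N(0,\Sigma)$ with $\Sigma\succeq\sigma^2I$. It controls the environment and chooses the histories adaptively within the quota. Its view $X$ consists of the log and its own randomness $\xi$, which is independent of $\theta$ and the key.

A watermark is *distortion-free* if, for every $\theta$ and every reseller, $X$ has exactly the law it has under ordinary sampling from $\pi_\theta$.

**Verifier.** The verifier examines a policy and may attribute it to the provider. It has *level* $\alpha$ if, for every $\theta$, every fixed policy is attributed with probability at most $\alpha$. This protects every independent developer, even one whose agent equals $\pi_\theta$. STAIN's verifier uses only the key and the profile of the policy under audit. In the converse, the verifier may also hold $\theta$ and the original log.

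### 3.3 The Attack Class

**Definition 3.3 (Laundering).** The reseller outputs any policy $\mu$ as a function of $X$. It *launders* the agent if $\mathcal L(\mu,\theta)\le D$ and $\mu$ is not attributed.

The substitute need not have the form $\pi_{\theta'}$. Define

$$
a_*=1-\alpha^{2/d},\qquad N_*=\frac{d}{2Da_*}.
$$

All limits are as $d\to\infty$, and all other parameters may vary with $d$. "With high probability" means with probability $1-o(1)$.

**Assumption 3.4.**

1. $\kappa=O(1)$ and $\Pr[\theta\notin\Theta]\to0$.
2. $D\to0$ and $D=o(\sigma^2d)$.
3. $\alpha\to0$ and $\ln(1/\alpha)=O(d)$.
4. $Ld\ln^2N_*=o(N_*)$.

Item 2 says that the substitute must improve substantially on the public base policy. Some such condition is necessary, since the reseller could otherwise serve $\pi_0$.

For example, take $d$ equally likely situations with two actions each, a uniform base policy, and $f(j,\pm)=\pm\sqrt d\,e_j$. The assumption holds with $L=1$, $\Sigma=I/(d\ln^2d)$, $\eta=2/\sqrt{\ln d}$, $D=\ln^{-3}d$ and $\alpha=1/d$. Here $\kappa\to1$, and (3) allows $N/d$ visits to each situation.

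## 4 The STAIN Scheme

The carrier is the score of the whole deployment,

$$
S=\sum_t\Bigl(f(h_t,b_t)-\mathbb E_{b\sim\pi_\theta(\cdot\mid h_t)}f(h_t,b)\Bigr).
$$

The scheme takes a quota $N$, a radius $R$ and a slack $\varepsilon\in(0,1)$, and sets

$$
V=(1+\varepsilon)\kappa N,\qquad a=\frac{d}{\kappa^2VR^2}. \tag{4}
$$

### 4.1 The Key: Choosing a Target

Either of two keys produces a target $Z\in\mathbb R^d$ and a test on a profile $y$. Write $\phi_s$ for the density of $\mathcal N(0,sI)$.

**Race key** (for $a<1$). The key is a Poisson process $\{(U_j,T_j)\}$ of unit intensity on $\mathbb R^d\times(0,\infty)$. With $c=a\kappa\sqrt V$, the provider computes

$$
J=\arg\min_j\frac{T_j}{\phi_1(U_j-c\,m(\theta))},\qquad Z=U_J-c\,m(\theta).
$$

The verifier attributes $y$ when

$$
p(y):=\min_j\frac{T_j}{\phi_{1-a}(U_j-c\,y)}\le\alpha .
$$

**Fourier key.** The key is a pair of independent standard Gaussian vectors $g,g'\in\mathbb R^d$. With $\omega=\sqrt{2aV/3}$, the provider sets

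$$
Z_i=-g_i\sin(\omega m_i(\theta))+g_i'\cos(\omega m_i(\theta)).
$$

The verifier attributes $y$ when

$$
z(y):=\frac1{\sqrt d}\sum_{i=1}^d\bigl(g_i\cos\omega y_i+g_i'\sin\omega y_i\bigr)\ge\sqrt{2\ln(1/\alpha)}.
$$

### 4.2 The Sampler: Steering the Score

The sampler stores the part $w$ of the target that it has not yet embedded, together with the remaining covariance $\Gamma$. Initially $w=\sqrt V Z$, $\Gamma=VI$, and the sampler is *active*.

**Algorithm 1 (One decision).** At history $h$, list the candidates as $b^1,\dots,b^k$. For $j=1,\dots,k-1$, perform the following *split*.

1. With $b\sim\pi_\theta(\cdot\mid h)$, compute
$$
\beta=\Pr\bigl[b=b^j\mid b\in\{b^j,\dots,b^k\}\bigr],\qquad
v=f(h,b^j)-\mathbb E\bigl[f(h,b)\mid b\in\{b^{j+1},\dots,b^k\}\bigr].
$$
2. If active and $v\ne0$, put $u=1/(v^\top\Gamma^{-1}v)$. Let $W$ be a Brownian bridge on $[0,u]$ from $0$ to $u\,v^\top\Gamma^{-1}w$, continued with fresh Brownian increments. Otherwise let $W$ be a fresh Brownian motion.
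3. Let $\tau$ be the exit time of $W$ from $(-\beta,1-\beta)$.
4. If active and $v\ne0$, update the state. When $\tau<u$, set $w\leftarrow w-W_\tau v$ and $\Gamma\leftarrow\Gamma-\tau vv^\top$. When $\tau\ge u$, become permanently inactive.
5. If $W_\tau=1-\beta$, play $b^j$ and end the decision.

If no split ends the decision, play $b^k$.

Given $\beta$ and $v$, a split costs $O(d^2)$ arithmetic operations, by rank-one updates of $\Gamma^{-1}$, and one scalar exit problem. The sampler never simulates the environment or retracts an action.

## 5 Theoretical Analysis

Proofs are in Appendix A.

### 5.1 Utility Preservation

**Theorem 5.1 (Distortion-freeness).** With either key, STAIN is distortion-free.

> **Takeaway.** A customer without the key cannot distinguish the marked deployment from an unmarked one, even by repeating queries.

State is necessary for this guarantee. A stateless sampler answers two identical queries independently given the key, from some law $\pi^{\rm key}$. Matching the unmarked one- and two-query laws forces $\operatorname{Var}\pi^{\rm key}(b)=0$ for every $b$, so the key has no effect.

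### 5.2 Exact False-Positive Control

**Proposition 5.2.** If $y$ is independent of the key, then $p(y)\sim\mathrm{Exp}(1)$ and $z(y)\sim\mathcal N(0,1)$. Both tests therefore have level $\alpha$.

### 5.3 The Fidelity–Detectability Trade-off

Call $(N,R)$ *admissible* if

$$
N\ge d,\quad Ld\ln^2N=o(N),\quad R^2=o(\sigma^2d),\quad NR^2=\Omega(d),\quad NR^2=o(d^2).
$$

The last condition says that $ad\to\infty$.

**Theorem 5.3 (Accuracy forces inheritance).** Suppose Assumption 3.4(1) holds, $(N,R)$ is admissible, and $\varepsilon$ is fixed. Take any reseller with quota $N$ and any $\mathbb R^d$-valued function $Y$ of its view. Outside an event of probability $o(1)$, the inequality $|Y-m(\theta)|\le R$ implies the following.

(a) With the race key, provided $\limsup a<1$,

$$
\ln\frac1{p(Y)}\ge(1-o(1))\,\frac d2\ln\frac1{1-a}.
$$

(b) With the Fourier key,

$$
z(Y)\ge(1-o(1))\,\kappa^{-1}\sqrt{8ad/27}.
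$$

The $o(1)$ terms are uniform over resellers and over $Y$.

> **Takeaway.** Unmarked profiles lie close to $m(\theta)$, and usually include $m(\theta)$ itself. The logs do not contain enough information to find one.

### 5.4 Robustness under the Threat Model

**Theorem 5.4 (The price of laundering).** Suppose Assumption 3.4 holds, and fix $\varepsilon\in(0,1)$.

(a) If $N\le(1-\varepsilon)\kappa^{-4}N_*$, then STAIN with the race key can be configured so that every reseller with quota $N$ launders with probability $o(1)$.

(b) The same holds with the Fourier key if

$$
N\le(1-\varepsilon)\,\kappa^{-6}\cdot\frac8{27}\cdot\frac{d^2}{4D\ln(1/\alpha)}.
$$

(c) If $N\ge(1+\varepsilon)\kappa^6N_*$, then a single reseller with quota $N$ launders with probability $1-o(1)$ against every distortion-free watermark and every level-$\alpha$ verifier. This includes verifiers that hold $\theta$ and the original log.

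In (a) and (b), the verifier may estimate the profile from $M$ independent black-box queries to the substitute, whenever $Ld/M=o(D)$.

> **Takeaway.** The threshold is $\Theta(N_*)$ for bounded fine-tunes, and $(1+o(1))N_*$ when $\kappa\to1$. In the latter regime, giving the verifier the weights and a trusted copy of the log gains nothing to first order.

The attack in (c) averages the logged features, adds Gaussian noise, and solves one convex program. Without the noise it reaches loss $D$ from $(1+o(1))\kappa^6d/(2D)$ decisions. In the example of Section 3.3, about $\frac12d\ln^3d$ decisions suffice for learning, while laundering takes about $\frac14d^2\ln^2d$.

**Remark 5.5 (KL loss).** Suppose all base probabilities are at least $p_*$ and $\theta\in\Theta$. A zero-sum vector satisfies $\|x\|_2^2\le\|x\|_1^2/2$, so Pinsker's inequality gives

$$
\mathcal L(\mu,\theta)\le\frac{\kappa}{2p_*}\,\mathbb E_\nu\mathrm{KL}(\mu\|\pi_\theta).
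$$

The attack in (c) has $\mu/\pi_\theta\ge\kappa^{-2}$, so Taylor's theorem for $x\ln x$ bounds its KL loss by $\kappa^2\mathcal L$. The threshold under KL loss is therefore also $\Theta(N_*)$ when $p_*$ is bounded below. It has the same leading constant when $p_*=1/2$ and $\kappa\to1$.

Theorem 5.3 also applies when the reseller releases an edited log.

**Corollary 5.6 (One key for combined edits).** Suppose Assumption 3.4(1) holds with $\kappa\to1$. Let a log contain $n\ge d$ history–action pairs with independent histories from $\nu$, where $Ld\ln^2n=o(n)$ and $\sigma^2n\to\infty$. Fix $r\in(0,1)$ and $q\in[0,1)$, both known to the scheme.

The reseller deletes each pair independently with probability $r$, resamples each remaining action from $\pi_0$ independently with probability $q$, and reorders the result arbitrarily. Then STAIN attributes the released log with high probability at level $e^{-\lambda d}$, for every fixed

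$$
0<\lambda<\frac12\ln\frac1{1-(1-r)(1-q)^2}.
$$

## 6 Conclusion

An exactly distortion-free watermark can survive a reseller that retrains on its logs. Its strength comes from the number of parameters the reseller must learn, and the protection ends at a quota quadratic in that number. Beyond that quota, no distortion-free watermark survives.

The result has several limits. It assumes Gaussian uncertainty, the rate limit (3), and no reseller access to the detector. It measures fidelity to the agent, so it does not protect against a substitute that succeeds at the task by behaving differently. The verifier must be able to evaluate the features on the substitute's actions. The sharp constant requires $\kappa\to1$ and the race key, for which we give no efficient implementation. We use ideal real-valued randomness and report no experiments. Attaining the sharp constant efficiently, and finding the threshold without the rate limit, remain open.

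**Impact statement.** The scheme supports attribution without changing the distribution of the service. The converse describes a removal attack, and tells providers how much service they can sell before it applies.

## Appendix A Supporting Theory and Missing Proofs

Besides standard facts about Poisson processes and Brownian motion, we use one external result.

**Matrix Freedman inequality** (Tropp, 2011). Let $A_t$ be a finite martingale difference sequence of symmetric $d\times d$ matrices. Suppose that, almost surely, $\lambda_{\max}(A_t)\le B$ and $\sum_t\mathbb E_{t-1}A_t^2\preceq s^2I$. Then for $x>0$,

$$
\Pr\Bigl[\lambda_{\max}\Bigl(\sum_tA_t\Bigr)\ge x\Bigr]\le d\exp\Bigl(-\frac{x^2/2}{s^2+Bx/3}\Bigr).
$$

In particular, let $M_t$ be adapted, with $0\preceq M_t\preceq BI$ and $\sum_t\mathbb E_{t-1}M_t\preceq KI$. Take $A_t=M_t-\mathbb E_{t-1}M_t$ and $s^2=BK$. For $0<\varepsilon\le1$, this gives

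$$
\Pr\Bigl[\lambda_{\max}\Bigl(\sum_tM_t\Bigr)\ge(1+\varepsilon)K\Bigr]\le d\,e^{-\varepsilon^2K/(3B)}. \tag{5}
$$

### A.1 Proofs of Theorem 5.1 and Proposition 5.2

For a positive probability density $\phi$, the points $(U_j,T_j/\phi(U_j))$ form a Poisson process of intensity $\phi(u)\,du\,dt$. Their smallest second coordinate is therefore $\mathrm{Exp}(1)$, and the corresponding first coordinate has density $\phi$. This gives the law of $p(y)$. It also shows that the race key has $Z\sim\mathcal N(0,I)$ given $\theta$.

For the Fourier key, $z(y)$ is a unit linear combination of independent standard Gaussians. This completes Proposition 5.2. Put

$$
Z_i'=g_i\cos(\omega m_i(\theta))+g_i'\sin(\omega m_i(\theta)).
$$

By orthogonal invariance, $Z$ and $Z'$ are independent standard Gaussian vectors given $\theta$.

Define the *record* at any stage to consist of $\theta$, $\xi$, and the paths of all completed splits up to their exit times. The record determines the view so far, the matrix $\Gamma$, and whether the sampler is active.

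**Lemma A.1 (Gaussian invariant).** Given the record before a split, its path $W$ is a standard Brownian motion. Whenever the sampler is active, $\Gamma\succ0$ and $w\sim\mathcal N(0,\Gamma)$ given the record.

*Proof.* The second assertion holds initially. Assume it before a split and condition on the record. There is nothing to prove if the sampler is inactive or $v=0$.

Otherwise let $\zeta=u\,v^\top\Gamma^{-1}w$. Then $\zeta\sim\mathcal N(0,u)$ and $\operatorname{Cov}(w,\zeta)=uv$. Thus $w-\zeta v$ is independent of $\zeta$ and has covariance $\Gamma-uvv^\top$. A bridge on $[0,u]$ with an $\mathcal N(0,u)$ endpoint is a Brownian motion. So $W$ is a standard Brownian motion independent of $w-\zeta v$.

On $\{\tau<u\}$, the updated vector is

$$
w-W_\tau v=(w-\zeta v)+(W_u-W_\tau)v.
$$

By the strong Markov property, given the path up to $\tau$, this vector is centered Gaussian with covariance

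$$
\Gamma-uvv^\top+(u-\tau)vv^\top=\Gamma-\tau vv^\top.
$$

The last matrix is positive definite exactly when $\tau<u$. ∎

A Brownian motion leaves $(-\beta,1-\beta)$ at the upper end with probability $\beta$. Hence, given the record before a decision, its action has law $\pi_\theta(\cdot\mid h_t)$. This proves Theorem 5.1. ∎

### A.2 The Sampler Stays Active

At a split, the conditional mean of $f(h_t,b_t)$ changes by $(1-\beta)v$ or $-\beta v$, which in either case is $W_\tau v$. These changes telescope to $S$. If the sampler is active at the end, then

$$
\sqrt V Z=S+w,\qquad w\sim\mathcal N(0,\Gamma)\text{ given the record},\qquad\Gamma\preceq VI. \tag{6}
$$

**Lemma A.2.** For $\theta\in\Theta$ and quota $N\ge2$, the sampler becomes inactive with probability at most

$$
\frac7N+d\exp\Bigl(-\frac{\varepsilon^2N}{24Ld\ln N}\Bigr).
$$

Moreover, if $Ld\ln d=o(n)$, then $n$ independent histories from $\nu$ satisfy (3) with $N=(1+o(1))n$, with high probability.

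*Proof.* Let $M_t=\sum\tau vv^\top$, summed over the splits of decision $t$. If the sampler becomes inactive, then $\lambda_{\max}(\sum_tM_t)\ge V$.

Given the record before a split, $\mathbb EW_\tau=0$ and $\mathbb E\tau=\mathbb EW_\tau^2$. Orthogonality of martingale increments and (1) give

$$
\mathbb E_{t-1}M_t=\nabla^2\psi_{h_t}(\theta)\preceq\kappa C(h_t).
$$

By (3), these expectations sum to at most $\kappa NI$.

To bound $M_t$, concatenate the stopped paths of decision $t$ and extend the result to a Brownian motion. Each split starts at the running minimum, since all earlier splits exited downward. It then stays in an interval of length one. The decision therefore ends no later than the first time the path exceeds its running minimum by one.

By Lévy's theorem, that time has the law of the exit time $\tau_*$ from $(-1,1)$, and $\mathbb Ee^{\tau_*}=1/\cos\sqrt2<7$. Since $|v|^2\le4Ld$, all decisions have $\|M_t\|\le B:=8Ld\ln N$, except with probability $7/N$.

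Apply (5) to $M_t\mathbf 1\{\|M_t\|\le B\}$ with $K=\kappa N$ to obtain the first claim. For the second, apply (5) to $C(h_t)$ with $B=Ld$, $K=n$, and $\varepsilon\to0$ sufficiently slowly. ∎

### A.3 The Inheritance Inequality

**Lemma A.3.** Under the hypotheses of Theorem 5.3, put $\Delta=Y-m(\theta)$ and $H=\nabla^2\Psi(\theta)$. Let $\rho:\mathbb R\to\mathbb R$ be continuously differentiable with $\rho(0)=0$ and $|\rho'|\le1$, and apply it to vectors coordinatewise. Outside an event of probability $o(1)$, the inequality $|\Delta|\le R$ implies

$$
\sqrt V\,\langle Z,\rho(\Delta)\rangle\ge\sum_{i=1}^d\rho'(\Delta_i)H_{ii}-o(d).
$$

The error terms are uniform in the reseller, $Y$ and $\rho$.

*Proof.* Condition on the view $X$, which fixes $Y$. By Theorem 5.1, the posterior density $Q$ of $\theta$ is the unwatermarked one. The reseller's choices of histories contribute no factor depending on $\theta$, so

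$$
\ln Q(\theta)=\sum_t\bigl(\langle\theta,f(h_t,b_t)\rangle-\psi_{h_t}(\theta)\bigr)-\tfrac12\theta^\top\Sigma^{-1}\theta+\text{const}.
$$

In particular, $\nabla\ln Q=S-\Sigma^{-1}\theta$.

Let $s=1/(R\sqrt N)=O(d^{-1/2})$, and define

$$
\Phi(\theta)=\theta-s\,\rho(Y-m(\theta)),\qquad \mathcal G=\{\theta\in\Theta:\ |Y-m(\theta)|\le R\}.
$$

We compare $Q$ at $\theta$ and at $\Phi(\theta)$.

*Volume.* The Jacobian is $\nabla\Phi=I+s\operatorname{diag}(\rho'(\Delta))H$. On $\Theta$, the second term has norm at most $s\kappa$, which is at most $1/2$ for large $d$. Since $\Theta$ is convex, $\Phi$ is injective on it. Apply the inequality $|\ln(1+x)-x|\le|x|^2$, valid for complex $|x|\le1/2$, to the eigenvalues of that term. This gives

$$
\ln\det\nabla\Phi\ge s\sum_i\rho'(\Delta_i)H_{ii}-s^2\kappa^2d. \tag{7}
$$

*Density.* For $\theta\in\mathcal G$, we have $|\Phi(\theta)-\theta|\le sR=N^{-1/2}$. Along the segment between these points, each $\langle\theta,f\rangle$ changes by at most $\sqrt{Ld/N}\le1/4$. Apply (1) with $\eta+1/4$ in place of $\eta$. Together with (3), it gives $-\nabla^2\ln Q\preceq(2\kappa N+\sigma^{-2})I$ on the segment. Therefore

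$$
\ln\frac{Q(\Phi(\theta))}{Q(\theta)}\ge-s\langle S-\Sigma^{-1}\theta,\rho(\Delta)\rangle-\kappa-\frac{s^2R^2}{2\sigma^2}. \tag{8}
$$

*Change of variables.* Injectivity gives

$$
\int_{\mathcal G}\frac{Q(\Phi(\theta))\det\nabla\Phi(\theta)}{Q(\theta)}\,Q(\theta)\,d\theta=\int_{\Phi(\mathcal G)}Q\le1.
$$

By Markov's inequality, the posterior probability that $\theta\in\mathcal G$ and the fraction exceeds $e^x$ is at most $e^{-x}$. For the remaining $\theta\in\mathcal G$, adding (7) and (8) yields

$$
\langle S,\rho(\Delta)\rangle\ge\sum_i\rho'(\Delta_i)H_{ii}-s\kappa^2d-\frac{sR^2}{2\sigma^2}-(\kappa+x)R\sqrt N-|\Sigma^{-1}\theta|\,R.
$$

The first two error terms are $o(d)$, because $s\to0$ and $R^2=o(\sigma^2d)$. Since $R\sqrt N=o(d)$, we may let $x\to\infty$ slowly enough that the third is $o(d)$. With high probability $|\Sigma^{-1}\theta|\le2\sqrt d/\sigma$, which makes the fourth $o(d)$.

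*From the score to the target.* With high probability $\theta\in\Theta$ and, by Lemma A.2, the sampler stays active. The record determines $\Delta$. By (6), when $|\Delta|\le R$, the variable $\langle w,\rho(\Delta)\rangle$ is conditionally centered Gaussian with variance at most $VR^2=o(d^2)$. It is therefore $o(d)$ outside an event of probability $o(1)$. Substituting $\sqrt VZ=S+w$ proves the lemma. ∎

### A.4 Proof of Theorem 5.3

We work on the event $\theta\in\Theta$, $|\Delta|\le R$, and discard events of probability $o(1)$. By (1), $\kappa^{-1}\le H_{ii}\le\kappa$.

**(a)** Lemma A.3 with $\rho(x)=x$, together with (4), gives

$$
c\langle Z,\Delta\rangle\ge(1-o(1))\,ad,\qquad c^2|\Delta|^2\le ad.
$$

Also $|Z|^2\le(1+o(1))d$. Let $E=T_J/\phi_1(Z)$, which is $\mathrm{Exp}(1)$. The verifier's minimum is at most its value at index $J$, where $U_J-cY=Z-c\Delta$. Hence

$$
\begin{aligned}
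\ln\frac1{p(Y)}
&\ge\ln\frac{\phi_{1-a}(Z-c\Delta)}{\phi_1(Z)}-\ln E\\
&=\frac d2\ln\frac1{1-a}+\frac{2c\langle Z,\Delta\rangle-a|Z|^2-c^2|\Delta|^2}{2(1-a)}-\ln E\\
&\ge\frac d2\ln\frac1{1-a}-o(ad).
\end{aligned}
$$

The last step uses $\limsup a<1$ and $ad\to\infty$. Since $a\le\ln\frac1{1-a}$, part (a) follows.

**(b)** The angle-addition formulas give

$$
\sqrt d\,z(Y)=\sum_iZ_i'\cos(\omega\Delta_i)+\sum_iZ_i\sin(\omega\Delta_i).
$$

The vector $Z'$ is independent of $(\theta,Z,X)$. So the first sum is conditionally centered Gaussian with variance at most $d$.

For the second sum, use Lemma A.3 with $\rho(x)=\sin(\omega x)/\omega$. Since $\omega^2R^2=2d/(3\kappa^2)$,

$$
\sum_i\cos(\omega\Delta_i)H_{ii}\ge\frac d\kappa-\frac{\kappa\omega^2R^2}2=\frac{2d}{3\kappa}.
$$

The second sum therefore contributes at least

$$
(1-o(1))\,\frac{\omega}{\sqrt{Vd}}\cdot\frac{2d}{3\kappa}=(1-o(1))\,\kappa^{-1}\sqrt{8ad/27}
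$$

to $z(Y)$. This tends to infinity and absorbs the first contribution. ∎

### A.5 Proof of Theorem 5.4(a) and (b)

A reseller within a smaller quota is also within a larger one. We may therefore assume that $\varepsilon$ is small and that $N$ equals the stated bound. Set $R^2=2\kappa D$ and $Y=m(\mu)$. By (2), when $\theta\in\Theta$, a substitute of loss at most $D$ has $|Y-m(\theta)|\le R$.

Assumption 3.4(3) gives $\limsup a_*<1$ and $a_*d=\Theta(\ln(1/\alpha))\to\infty$. In both parts, $N=\Theta(N_*)$ and $NR^2=\Theta(d/a_*)$. Hence $(N,R)$ is admissible.

For (a), equation (4) gives $a=a_*/(1-\varepsilon^2)$, which stays bounded away from one for small $\varepsilon$. The function $a\mapsto\ln\frac1{1-a}$ is convex and vanishes at zero, so

$$
\frac d2\ln\frac1{1-a}\ge\frac{\ln(1/\alpha)}{1-\varepsilon^2}.
$$

Theorem 5.3(a) now gives $p(Y)\le\alpha$ outside an event of probability $o(1)$.

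For (b), equation (4) gives $8ad/(27\kappa^2)=2\ln(1/\alpha)/(1-\varepsilon^2)$, and Theorem 5.3(b) applies.

For a black-box audit, let $Y$ average $f$ over $M$ independent draws $h\sim\nu$, $b\sim\mu(\cdot\mid h)$. Append the audit's randomness to $\xi$. Then $\mathbb E|Y-m(\mu)|^2\le Ld/M=o(D)$, so enlarging $R$ by a factor $1+o(1)$ covers the error with high probability. The arguments above are unchanged. ∎

### A.6 Proof of Theorem 5.4(c)

**Lemma A.4.** Let $F_1,\dots,F_n$ be i.i.d., with $|F_t|^2\le Ld$, $\mathbb EF_tF_t^\top\preceq\kappa I$, $\kappa=O(1)$ and $L=o(n)$. Their mean $\bar F$ satisfies $|\bar F-\mathbb EF_1|^2\le(1+o(1))\kappa d/n$ with high probability.

*Proof.* Put $\zeta_t=F_t-\mathbb EF_t$ and $K=\mathbb E\zeta_t\zeta_t^\top$. The variable $n|\bar F-\mathbb EF_1|^2$ has mean $\operatorname{tr}K\le\kappa d$. Its variance is at most

$$
\frac{\mathbb E|\zeta_1|^4}n+2\operatorname{tr}K^2\le\frac{4\kappa Ld^2}n+2\kappa^2d=o(d^2).
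$$

Apply Chebyshev's inequality. ∎

**Lemma A.5.** For $y\in\mathbb R^d$, let $\hat\theta(y)$ minimize $\Psi(\cdot)-\langle y,\cdot\rangle$ over $\Theta$. For every $\theta\in\Theta$,

$$
2\mathcal L(\pi_{\hat\theta(y)},\theta)\le\kappa^5|y-m(\theta)|^2.
$$

*Proof.* Put $\delta=\hat\theta(y)-\theta$. By (1) and first-order optimality,

$$
\kappa^{-1}|\delta|^2\le\langle m(\hat\theta(y))-m(\theta),\delta\rangle\le\langle y-m(\theta),\delta\rangle.
$$

Thus $|\delta|\le\kappa|y-m(\theta)|$.

Write $\pi^s=\pi_{\theta+s\delta}$. At each history,

$$
\pi^1-\pi^0=\int_0^1\pi^s\,\langle\delta,f-\mathbb E_{\pi^s}f\rangle\,ds.
$$

Square this identity, apply Jensen's inequality, and divide by $\pi^0$. Using $\pi^s/\pi^0\le\kappa^2$, then summing over actions and averaging over $\nu$, we obtain

$$
2\mathcal L\le\kappa^2\int_0^1\delta^\top\nabla^2\Psi(\theta+s\delta)\,\delta\,ds\le\kappa^3|\delta|^2.\qquad∎
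$$

**The attack.** Put

$$
n=\lfloor(1+2\varepsilon/3)\kappa^6N_*\rfloor,\qquad \bar a=\frac{a_*}{1+\varepsilon/3}.
$$

The reseller submits $n$ independent histories from $\nu$, stopping if it would exceed the quota. By Lemma A.2, early stopping has probability $o(1)$. Let $\bar F=n^{-1}\sum_tf(h_t,b_t)$.

Condition on any $\theta\in\Theta$, and write $e=\bar F-m(\theta)$. By distortion-freeness and Lemma A.4, there is a deterministic $s^2=(1+o(1))\kappa/n$, not depending on $\theta$ or the watermark, such that $|e|^2\le s^2d$ with high probability.

The reseller draws a private $G\sim\mathcal N(0,I)$, sets

$$
Y=\bar F+\gamma G,\qquad\gamma^2=s^2(1-\bar a)/\bar a,
$$

and outputs $\pi_{\hat\theta(Y)}$.

**Fidelity.** With high probability, $|Y-m(\theta)|^2\le(1+o(1))s^2d/\bar a$. Lemma A.5 then gives, for large $d$,

$$
\mathcal L\le(1+o(1))\frac{\kappa^6d}{2\bar an}=(1+o(1))\,\frac{1+\varepsilon/3}{1+2\varepsilon/3}\,D<D.
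$$

**Evasion.** Let $\mathcal K$ consist of the log and everything the verifier holds other than the substitute, including its coins. Given $\theta$ and $\mathcal K$, the law of $Y$ is $\mathcal N(\bar F,\gamma^2I)$.

Compare $Y$ with $Y'\sim\mathcal N(m(\theta),(s^2/\bar a)I)$, drawn independently of $\mathcal K$ given $\theta$. The level condition implies that $\pi_{\hat\theta(Y')}$ is attributed with probability at most $\alpha$. The log-likelihood ratio of the two conditional laws, evaluated at $Y$, is

$$
\ell=\frac d2\ln\frac1{1-\bar a}+\frac{\bar a}2\Bigl(\frac{|e|^2}{s^2}-|G|^2\Bigr)+\frac{\bar a\gamma}{s^2}\langle e,G\rangle.
$$

On $|e|^2\le s^2d$, the middle term is at most $o(\bar ad)$ with high probability. The last term is conditionally centered Gaussian with variance at most $\bar ad$. Since $\bar ad=\Theta(\ln(1/\alpha))\to\infty$, convexity gives, with high probability,

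$$
\ell\le\ell_0:=\frac{1+o(1)}{1+\varepsilon/3}\,\ln\frac1\alpha .
$$

Changing measure on $\{\ell\le\ell_0\}$, we conclude that

$$
\Pr[\pi_{\hat\theta(Y)}\text{ is attributed}]\le e^{\ell_0}\alpha+\Pr[\ell>\ell_0]=o(1).
$$

All bounds are uniform over $\theta\in\Theta$, watermarks and verifiers. Since $\Pr[\theta\notin\Theta]\to0$, part (c) follows. ∎

### A.7 Proof of Corollary 5.6

By Lemma A.2, a quota $N=(1+o(1))n$ accommodates the log with high probability. The released log has $(1+o(1))(1-r)n$ pairs with high probability. Before reordering, and apart from the quota event, these pairs are i.i.d. with $h\sim\nu$ and $b\sim(1-q)\pi_\theta+q\pi_0$. For $\theta\in\Theta$, their features have mean $(1-q)m(\theta)$ and second moment at most $\kappa I$.

Let $Y$ be their average feature vector divided by $1-q$. It does not depend on their order. By Lemma A.4, with high probability,

$$
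|Y-m(\theta)|^2\le R^2:=\frac{(1+o(1))\,d}{(1-r)(1-q)^2\,n}.
$$

The pair $(N,R)$ is admissible, and (4) gives $a\to(1-r)(1-q)^2/(1+\varepsilon)$. Apply Theorem 5.3(a) with $\varepsilon$ sufficiently small. ∎
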